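\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Asymptotic optimality of scalar Gersho quantizers\\ for weakly unimodal densities: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar Gersho quantizer divides the line into intervals that all carry the same distortion. A theorem of Kreitmeier states that these quantizers are asymptotically optimal for every weakly unimodal density $h$ with finite $r$-th moment and $\int h^{1/(1+r)}<\infty$. We prove this theorem by a single application of dominated convergence. A power of the normalized distortion is exactly the integral of a step function against a finite measure, and these step functions are uniformly bounded and converge almost everywhere to a constant.
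\end{abstract}

\section{Introduction and notation}

Let $r>0$ and let $\mu=h\lambda$ be a probability measure on $\mathbb{R}$ with finite $r$-th moment, where $\lambda$ is Lebesgue measure. These assumptions are in force throughout. An $n$-level quantizer is a Borel map $q:\mathbb{R}\to\mathbb{R}$ with at most $n$ values. Its values $a$ are the codepoints, the sets $q^{-1}(a)$ are the codecells, and its distortion is
\[
D(\mu,q,r)=\int |x-q(x)|^{r}\,d\mu(x).
\]
Under a slightly stronger moment condition, the least possible distortion behaves like $C_0n^{-r}$ with an explicit constant $C_0$ \cite{Za63,BuWi82,GrLu00}. Sequences of quantizers that attain this constant are called asymptotically optimal.

The principle that a good quantizer spreads its distortion evenly over the codecells goes back to Panter and Dite \cite{PaDi51} and Gersho \cite{Ge79}. Delattre, Fort and Pag\`es \cite{DeFoPa04} gave a rigorous scalar version. Kreitmeier \cite{Kr12} turned the principle into a definition. To state it, we write
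\[
m(I)=\inf_{a\in\mathbb{R}}\int_I|x-a|^r\,d\mu(x)
\]
for an interval $I$. Note that $m(I)\le m(J)$ whenever $I\subset J$.

\begin{definition}
A quantizer $q$ is an \emph{$n$-level Gersho quantizer} of order $r$ for $\mu$ if
\begin{itemize}
\item[(G1)] it has exactly $n$ codepoints,
\item[(G2)] its codecells are intervals,
\item[(G3)] each codepoint $a$ attains the infimum that defines $m(q^{-1}(a))$, and
\item[(G4)] $m(I)=D(\mu,q,r)/n$ for each codecell $I$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:delta}
Since $\mu$ has no atoms, $D(\mu,q,r)>0$. By (G4), every codecell therefore has positive mass. Comparing each codepoint with $0$ in (G3) gives $D(\mu,q,r)\le\int|x|^r\,d\mu(x)$.
\end{remark}

The main result of \cite{Kr12}, Theorem 3.10 there, says that Gersho quantizers are asymptotically optimal if $h$ is weakly unimodal and $C_0<\infty$. The argument in that paper is the only earlier one known to us. It compares quantizers of different levels (Lemma 3.7), proves uniform estimates for cell diameters and three error terms on a compact interval (Lemma 3.8), and sums these estimates (Lemma 3.9). It then counts the remaining cells by means of uniqueness and a doubling of the level. This last step needs correction; see Remark \ref{rem:doubling}.

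In Section 3 we derive the full theorem from one identity and two short lemmas. The proof needs no truncation, no uniform asymptotics for the cells, no comparison between levels and no uniqueness. It is independent of Section 2, where we show for completeness that the quantizers in question exist and are unique when $r>1$. Section 4 takes up two questions raised in \cite{Kr12}.

The ingredients have precedents. The elementary bounds in Remark \ref{rem:delta} and in \eqref{eq:sandwich} below are also used in \cite{Kr12}. The idea that a suitable power of the local error is almost additive is familiar from approximation with variable knots; see de Boor \cite{dB73} and McClure \cite{Mc75}. Passing to the limit in integrals of cellwise defined functions is a standard way to justify Bennett's distortion integral; see Linder \cite{Li91} and Na and Neuhoff \cite{NaNe95}. Lemma \ref{lem:bound} adapts a classical inequality for monotone functions, cf.\ \cite{HLP29}. The simplification comes from comparing $m(I)^{1/(1+r)}$ with $\int_Ih^{1/(1+r)}d\lambda$ on all cells at once, including the unbounded ones.

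\section{Existence and uniqueness of Gersho quantizers}

The results of this section are known \cite[Section 2]{Kr12}, and we prove them by a standard shooting argument. Let $r>1$ and let the support of $\mu$ be an interval with endpoints $-\infty\le\alpha<\beta\le\infty$. For $\alpha\le s\le t\le\beta$ write $m(s,t)=m((s,t))$. If $s<t$, the function $a\mapsto\int_s^t|x-a|^rd\mu(x)$ is strictly convex and tends to infinity with $|a|$. Its derivative is negative for $a\le s$ and positive for $a\ge t$. So it has a unique minimizer, which lies in $(s,t)$.

\begin{lemma}\label{lem:cont}
The function $m(s,t)$ is continuous on $\{\alpha\le s\le t\le\beta\}$, and it increases strictly when the interval $(s,t)$ is strictly enlarged.
\end{lemma}

\begin{proof}
For the second claim, use the minimizer of the larger interval on the smaller one; the discarded part has positive mass. As an infimum of continuous functions, $m$ is upper semicontinuous. Lower semicontinuity is trivial where $s=t$. Let $(s_k,t_k)\to(s,t)$ with $s<t$. Pass to a subsequence along which $m(s_k,t_k)$ tends to its lower limit and the minimizers converge to some $a\in[-\infty,\infty]$. Fatou's lemma gives $\lim m(s_k,t_k)\ge\int_s^t|x-a|^rd\mu(x)\ge m(s,t)$.
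\end{proof}

\begin{proposition}\label{prop:ex}
\emph{\textbf{(Existence and uniqueness)}}
Let $r>1$ and let the support of $\mu$ be an interval. For each $n$ there is an $n$-level Gersho quantizer, and it is unique up to its values at the endpoints of the codecells.
\end{proposition}

\begin{proof}
We must show that exactly one sequence $\alpha=t_0<\dots<t_n=\beta$ makes all $m(t_{i-1},t_i)$ equal. For $\delta\ge0$ put $t_0(\delta)=\alpha$. For $1\le i<n$ let $t_i(\delta)$ be the solution $t\in[t_{i-1}(\delta),\beta]$ of
\[
m(t_{i-1}(\delta),t)=\min\{\delta,\ m(t_{i-1}(\delta),\beta)\},
\]
which exists and is unique by Lemma \ref{lem:cont}. By induction each $t_i$ is continuous: if $\delta_k\to\delta$, then every cluster point of $t_i(\delta_k)$ in $[\alpha,\beta]$ solves the equation for $\delta$. The function $m(t_{n-1}(\delta),\beta)-\delta$ is positive at $0$ and negative for $\delta>m(\alpha,\beta)$, so it vanishes at some $\delta>0$. For this $\delta$ all the minima above equal $\delta$, which proves existence.

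Suppose $(s_i)$ and $(t_i)$ are different solutions, with cell values $\delta$ and $\delta'$. At the first index $i$ where they differ we may assume $s_i<t_i$, and then $\delta<\delta'$. At the first index $j>i$ with $s_j\ge t_j$ we have $(t_{j-1},t_j)\subset(s_{j-1},s_j)$. Hence $\delta'\le\delta$, a contradiction.
\end{proof}

\section{High-rate behavior of Gersho quantizers}

We set
\[
p=\frac1{1+r},\qquad Q=\frac{1}{2^r(1+r)},\qquad g=h^p,\qquad \nu=g\lambda,\qquad C_0=Q\,\nu(\mathbb{R})^{1+r}.
\]
Thus $C_0<\infty$ means that the measure $\nu$ is finite. The next two definitions are those of \cite{Kr12}.

\begin{definition}\label{def:opt}
Let $C_0<\infty$. A sequence $(q_n)$ of $n$-level quantizers is \emph{asymptotically optimal} if $n^rD(\mu,q_n,r)\to C_0$.
\end{definition}

\begin{definition}
The density $h$ is \emph{weakly unimodal} if its restriction to its support is continuous and, for some $l_0>0$, all the sets $\{h\ge l\}$ with $0<l<l_0$ are compact intervals.
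\end{definition}

For a bounded interval $I$, the integral $\int_I|x-a|^rdx$ is smallest when $a$ is the midpoint, and it then equals $Q\lambda(I)^{1+r}$. Therefore
\begin{equation}\label{eq:sandwich}
Q^p\,\lambda(I)\inf_Ig\ \le\ m(I)^p\ \le\ Q^p\,\lambda(I)\sup_Ig .
\end{equation}
This suggests studying the ratio $m(I)^p/\nu(I)$. We first show that it is bounded and then find its limit.

\begin{lemma}\label{lem:bound}
If $h$ is weakly unimodal, there is a constant $K<\infty$ such that $m(I)^p\le K\nu(I)$ for every interval $I$, bounded or not.
\end{lemma}

\begin{proof}
Choose $l\in(0,l_0)$ and $x_0$ with $h(x_0)\ge l$. Since $h$ is continuous on the compact set $\{h\ge l\}$, it is bounded. Put $c=l/\sup h\in(0,1]$. If $h(x)>0$, then $0<c\,h(x)\le l$, so $\{h\ge c\,h(x)\}$ is an interval containing $x$ and $x_0$. Hence, for every $x$, we have $g\ge c^pg(x)$ between $x_0$ and $x$.

Let $b$ be the point of the closure of $I$ nearest to $x_0$. For $x\in I$, the points strictly between $b$ and $x$ belong to $I$ and lie between $x_0$ and $x$. Thus $c^pg(x)|x-b|\le\nu(I)$. Since $h=g^{1+r}$,
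\[
m(I)\le\int_I\bigl(g(x)|x-b|\bigr)^r\,d\nu(x)\le c^{-pr}\,\nu(I)^{1+r}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:limit}
Let $h$ be continuous and positive at $x$. If $I_n\ni x$ are intervals with $0<\nu(I_n)<\infty$ and $m(I_n)\to0$, then $m(I_n)^p/\nu(I_n)\to Q^p$.
\end{lemma}

\begin{proof}
For small $\eta>0$, both $m([x-\eta,x])$ and $m([x,x+\eta])$ are positive by \eqref{eq:sandwich}. So for large $n$ the interval $I_n$ contains neither $[x-\eta,x]$ nor $[x,x+\eta]$, which forces $I_n\subset[x-\eta,x+\eta]$. Thus $I_n$ shrinks to $x$. By \eqref{eq:sandwich} and continuity, $m(I_n)^p/\lambda(I_n)\to Q^pg(x)$, while $\nu(I_n)/\lambda(I_n)\to g(x)>0$.
\end{proof}

Kreitmeier's theorem now follows.

\begin{theorem}[{\cite[Theorem 3.10]{Kr12}}]\label{thm:main}
Let $h$ be weakly unimodal with $C_0<\infty$, and for each $n$ let $q_n$ be an $n$-level Gersho quantizer of order $r$ for $\mu$. Then $(q_n)$ is asymptotically optimal.
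\end{theorem}

\begin{proof}
Let $I_n(x)$ be the codecell of $q_n$ containing $x$, and put $\delta_n=D(\mu,q_n,r)/n$. By (G4) and Remark \ref{rem:delta} we have $m(I_n(x))=\delta_n\to0$ and $\nu(I_n(x))>0$. The step function
\[
f_n(x)=\frac{m(I_n(x))^p}{\nu(I_n(x))}
\]
has $\nu$-integral $\delta_n^p$ over each of the $n$ codecells. Therefore
\begin{equation}\label{eq:identity}
\int f_n\,d\nu=n\,\delta_n^p=\bigl(n^rD(\mu,q_n,r)\bigr)^p .
\end{equation}
By Lemma \ref{lem:bound}, $0\le f_n\le K$. The set $\{h>0\}$ is an interval, being the union of the nested intervals $\{h\ge l\}$, $0<l<l_0$. The measure $\nu$ is concentrated on its interior, where $h$ is continuous and positive. So Lemma \ref{lem:limit} gives $f_n\to Q^p$ $\nu$-almost everywhere. Since $\nu$ is finite, dominated convergence shows that \eqref{eq:identity} tends to $Q^p\nu(\mathbb{R})=C_0^p$.
\end{proof}

\section{Concluding remarks}

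\begin{remark}
Let $h$ be weakly unimodal with $C_0<\infty$. In \cite[Remark 4.6]{Kr12} it is asked whether (G4) can be relaxed to
\[
e_n:=\max_I|m(I)-\delta_n|=o(n^{-1-r}),
\]
where $I$ runs over the codecells of $q_n$ and $\delta_n=D(\mu,q_n,r)/n$. It can. We still have $\max_Im(I)\le\delta_n+e_n\to0$. After discarding cells of measure zero, the proof above gives $\sum_Im(I)^p=\int f_n\,d\nu\to C_0^p$. This sum differs from $n\delta_n^p$ by at most $ne_n^p$, which tends to $0$.
\end{remark}

\begin{remark}
Arbitrary densities are the subject of \cite[Remark 4.2]{Kr12}. The conclusion of Theorem \ref{thm:main} holds for every density $h$ such that $\int|x|^{r+\gamma}d\mu(x)<\infty$ for some $\gamma>0$. To see this, we replace $\nu$ by the finite measure $\rho=u\lambda$, where
\[
u=w+w^{-r}h,\qquad w(x)=(1+|x|)^{-1-\gamma/r}.
\]
If $b$ is the point of the closure of $I$ nearest to $0$, then $w(x)|x-b|\le\rho(I)$ for $x\in I$. Hence $m(I)\le\rho(I)^r\int_Iw^{-r}d\mu\le\rho(I)^{1+r}$. So the functions $f_n(x)=\delta_n^p/\rho(I_n(x))$ are bounded by $1$, and they satisfy \eqref{eq:identity} with $\rho$ in place of $\nu$. It suffices to show that $f_n(x)\to Q^pg(x)/u(x)$ at each common Lebesgue point $x$ of $h$ and $u$.

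The infimum defining $m(I)$ may be restricted to the closure of $I$. For bounded $I$ this gives
\[
\bigl|m(I)-Qh(x)\lambda(I)^{1+r}\bigr|\le\lambda(I)^r\int_I|h-h(x)|\,d\lambda ,
\]
which proves the claim along subsequences with $\lambda(I_n(x))\to0$. Along a subsequence with $\lambda(I_n(x))>2\eta>0$, each cell $I_n(x)$ contains $[x-\eta,x]$ or $[x,x+\eta]$. Then $\rho(I_n(x))$ is bounded away from $0$, so $f_n(x)\to0$. Also, since $\delta_n\to0$, one of these two intervals has $m=0$ and hence no $\mu$-mass. As $x$ is a Lebesgue point, $g(x)=0$, and the claim holds again. Every subsequence has a further subsequence of one of these two kinds, which completes the argument.
\end{remark}

\begin{remark}
A finite $r$-th moment and $C_0<\infty$, the assumptions considered in \cite[Remark 4.2]{Kr12}, are not enough for arbitrary densities. Following the idea of \cite[Example 6.4]{GrLu00}, let $r>1$ and
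\[
h=c\sum_{k\ge1}k^{-2}4^{-kr}\,1_{[2\cdot4^k,\,2\cdot4^k+1]},
\]
where $c$ is a normalizing constant. Both assumptions hold. Any $n$ codepoints miss at least $n$ of the intervals $(4^k,4^{k+1})$, $1\le k\le 2n$. Each missed interval contributes at least $ck^{-2}\ge c/(4n^2)$ to the distortion. Thus $n^rD(\mu,q_n,r)\ge cn^{r-1}/4\to\infty$, and no sequence of quantizers satisfies Definition \ref{def:opt}.
\end{remark}

\begin{remark}\label{rem:doubling}
In the setting of Theorem \ref{thm:main}, let $A_N$ be the union of the two outer codecells of $q_N$. The tail estimate in the proof of \cite[Theorem 3.10]{Kr12} uses the assertion that exactly $2^{k+1}$ codecells of $q_{N2^k}$ lie in $A_N$, a proportion of $2/N$. This is not true in general.

Indeed, for an interval $J$, the number of codecells of $q_n$ inside $J$ differs from $\delta_n^{-p}\int_Jf_n\,d\nu$ by at most $2$. By \eqref{eq:identity} and dominated convergence, their proportion tends to $\nu(J)/\nu(\mathbb{R})$. The assertion would thus imply $N\nu(A_N)/\nu(\mathbb{R})=2$. Now take $h(x)=e^{-|x|}/2$ and $r=2$. By symmetry and Proposition \ref{prop:ex}, $A_N=\{|x|\ge t\}$ up to endpoints, for some $t\ge0$. Direct integration gives $\delta_N=e^{-t}/2$ and $\nu(A_N)=6\delta_N^{1/3}$. By Theorem \ref{thm:main},
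\[
N\nu(A_N)/\nu(\mathbb{R})\to6\cdot12^{-1/3}=18^{1/3}\neq2 .
\]
The theorem itself is unaffected, since Lemma \ref{lem:bound} controls the tails without any such count.
\end{remark}

\end{document}
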